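# Deterministic Matrix Multiplication When the Product Is Compressible Along an Unknown Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwen and Spencer gave a fast deterministic algorithm for multiplying two $N\times N$ matrices when every column of the product is sparse or has exponentially decaying entries. We show that it is enough for the *differences* of the columns along some spanning tree to have this property. The tree is not given, and the product may be dense and of full rank. If each difference has $O(N^\beta)$ non-zero entries, we compute the product exactly. If the differences obey a known exponential decay bound with rate $\Omega(N^{-\beta})$, we compute it to high accuracy. The algorithm is deterministic and, in exact arithmetic, has the same exponent as one $N^\beta\times N$ by $N\times N$ product. By recent bounds on that exponent, it uses $O(N^{2+\epsilon})$ operations for $\beta\le 1/2$. We also give a randomized algorithm of the same cost for arbitrary products. Its Frobenius error is within a factor $O(\log N)$ of the distance to the nearest matrix whose columns have a spanning tree of total Hamming length at most $N^{1+\beta}$.

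*Key words:* matrix multiplication, compressed sensing, derandomization, spanning trees

## 1 Introduction

No algorithm is known that multiplies all pairs of $N\times N$ matrices in $O(N^{2+\epsilon})$ operations. Such algorithms do exist when one factor is thin. Let $\omega(\beta)$ denote the exponent of multiplying an $N^\beta\times N$ matrix by an $N\times N$ matrix. Vassilevska Williams, Xu, Xu and Zhou [21] proved that $\omega(\beta)=2$ for $\beta\le .321334$. Recent preprints, building on [17], give the following bound (see [20] and [2, Theorem 1.2]).

**Theorem 1** *We have $\omega(\beta)=2$ for $\beta\le 1/2$, and $\omega(\beta)\le 1+\beta+1/(4\beta)$ for $\beta\ge 1/2$.*

Our results are stated in terms of $\omega(\beta)$, and we use Theorem 1 only to evaluate them.

Iwen and Spencer [14, Theorem 4] used compressed sensing to turn a square product $AB$ into a thin one. Suppose that the $l$-th largest entry of every column of $AB$ has magnitude at most $C2^{-\gamma l}$. They approximate the $m$ largest entries of each column deterministically in $O(N^{2+\epsilon})$ time, provided that $m$ and $1/\gamma$ are $O(N^\beta)$ with $\beta<.29462\ldots$.

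Later work replaced the bound on each column by a bound on the whole matrix. A product with $O(N^{1+\beta})$ non-zero entries can be computed in $O(N^{\omega(\beta)+\epsilon})$ operations. Randomized algorithms for this are due to Abboud, Bringmann, Fischer and Künnemann [1] and to Bennett, Gajulapalli, Golovnev and Warton [5], and a deterministic one is due to Graia [10]. Improving on Pagh [18], Bringmann, Fischer and Nakos [8] gave a randomized algorithm with the same exponent that tolerates arbitrary noise. These methods are accurate when $AB$ is close to a sparse matrix, possibly after a change of basis that is known in advance.

In this paper the sparsifying transformation is unknown. We ask only that the columns of $AB$ can be linked to one another by compressible differences. For example, they may be the successive states of a vector in which $\sqrt N$ coordinates change at each step, listed in an arbitrary order. Such a product can have $\Theta(N^2)$ entries of the same magnitude. We prove three results, each with running time $O(N^{\omega(\beta)+\epsilon})$.

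- Theorem 5 weakens the hypothesis of [14] from compressible columns to compressible differences along an unknown tree. The algorithm remains deterministic, and $m$ and $1/\gamma$ may still be $O(N^\beta)$.
- Corollary 6 computes $AB$ exactly and deterministically if its columns can be reached from the zero vector or the first column by $O(N^\beta)$-sparse steps through other columns. Unreachable columns with $O(N^{1+\beta})$ non-zero entries in total are allowed. Over $\mathbb R$ and $\mathbb C$ this strictly contains Graia's bound for dense inputs [10, Corollary 1.2].
- Theorem 7 is randomized and has no hypothesis on $AB$. Up to a factor $O(\log N)$, it is as accurate as any matrix whose columns have a spanning tree of total Hamming length $O(N^{1+\beta})$.

A thin product padded with zero rows has sparse columns. Lowering the exponent for exact computation would therefore speed up rectangular multiplication itself, as observed for sparse products in [5].

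Short Hamming spanning trees were used for matrix multiplication by Björklund and Lingas [7], and more recently by Anand, van den Brand and McCarty [3]. There the structure belongs to an *input* matrix, whose entries can be read. Here it belongs to the product, and the main difficulty is to find it without randomness. A fixed matrix with fewer than $N$ rows has a kernel, so distant columns can have identical measurements. Nor can we simply guess and check, since deterministic verification of real matrix products has the same arithmetic exponent as multiplication [9].

Our way around this is to observe that a chain of sparse steps cannot travel far while its measurements remain in a small ball. The columns on the boundaries of such balls therefore form a small set of landmarks, and every reachable column is truly close to one of them. We recover the landmarks recursively. We then adapt the measurements to them, so that distant landmarks can no longer be confused.

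## 2 Preliminaries

We count exact arithmetic operations and comparisons of real numbers. The $j$-th column of a matrix $X$ is $X^j$, and $\|X\|_{\rm F}$ is its Frobenius norm. We assume throughout that $N$ is larger than a constant depending on the fixed parameters, since smaller products can be computed directly.

For a vector $x$ and $\theta\ge0$, put
$$\mathrm{wt}_\theta(x)=\#\{i:|x_i|>\theta\}.$$
Thus $\mathrm{wt}_0$ is the Hamming weight. As in [14], a vector is *$(C,\gamma)$-compressible* if its $l$-th largest entry has magnitude at most $C2^{-\gamma l}$ for every $l$.

The *anchors* of $X$ are the zero vector and $X^1$. A *chain* is a sequence that starts at an anchor and continues through columns of $X$, in any order. Its *steps* are the differences of consecutive terms.

A column is *$(m,\tau)$-reachable* if it is the end of a chain all of whose steps $x$ satisfy $\mathrm{wt}_\tau(x)\le m$. The matrix $X$ is *$(C,\gamma)$-tree-compressible* if every column is the end of a chain with $(C,\gamma)$-compressible steps. This holds if the columns have a spanning tree with compressible differences. It also holds under the hypothesis of [14], where each column is one step from zero.

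We use one standard consequence of the symmetry and convexity of rectangular exponents (see [15] and [5, Corollary 2.6]). Fix $\beta\in[0,1]$ and $\delta>0$. A matrix product whose three dimensions are $h$, $n$ and $N$, in any order, costs
$$N^{\omega(\beta)+O(\delta)}\quad\text{operations if}\quad h,n\le N^{1+\delta}\ \text{ and }\ hn\le N^{1+\beta+\delta}.\tag{1}$$

### 2.1 Compressed Sensing

We need two properties of expander matrices. Both are variants of familiar facts [6,13], and the median decoder follows the idea used in [14]. We include a proof to obtain the exact form required.

**Theorem 2** *Fix $\eta>0$. There is a number $\Lambda=N^{O(1)}$, with $\Lambda\ge2N$, such that the following holds. For each integer $k\ge1$ one can construct, in $O(N^{1+\eta})$ operations, a $0/1$ matrix $H_k$ with $N$ columns, at most $\min(k,N)N^\eta$ rows, and at most $N^\eta$ ones per column. If $x\in\mathbb R^N$ and $\mathrm{wt}_\theta(x)\le k$, then:*

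*(a) from $H_kx$ one can compute $\hat x$ with $\|x-\hat x\|_\infty\le\Lambda\theta$;*

*(b) $\mathrm{wt}_{\Lambda\theta}(x)\le \mathrm{wt}_\theta(H_kx)$.*

*The decoder in (a) is deterministic and takes $O(N^{1+\eta})$ operations on every input.*

*Proof.* For $k>N/2$ take the identity. Otherwise we use the explicit bipartite graphs of Guruswami, Umans and Vadhan [11]. For any fixed $\alpha>0$ and any $\zeta>0$, these have $N$ left vertices, left degree $\Delta=O((\zeta^{-1}\log^2N)^{1+1/\alpha})$, and at most $\Delta^2(2k)^{1+\alpha}$ right vertices. Every set $T$ of at most $2k$ left vertices has at least $(1-\zeta)\Delta|T|$ neighbors, and each neighbor is computable in time polynomial in $\log (N\Delta)$.

We may assume $\Delta\ge2$. Tagging each neighbor with the number of its edge removes parallel edges and multiplies the number of right vertices by $\Delta$. Take $\alpha=\eta/2$ and $\zeta=N^{-\xi}/8$, where the constant $\xi>0$ is small enough for the stated size and time bounds. Let $H_k$ be the adjacency matrix, and put $J=\lfloor1/\xi\rfloor+1$ and $\Lambda=(2N)^J$.

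By expansion, if $|T|\le2k$, then at most $2\zeta\Delta|T|$ edges leaving $T$ share their right endpoint with another edge leaving $T$.

(a) Let $T=\{i:|x_i|>\theta\}$. Call an index $i$ *blocked* if at least half of its neighbors are adjacent to $T\setminus\{i\}$. If $T$ is empty, no index is blocked. Otherwise let $Q$ be any set of at most $|T|$ blocked indices. The preceding bound for $T\cup Q$ gives $|Q|\le8\zeta|T|<|T|$. Hence at most $N^{-\xi}|T|$ indices are blocked in all.

Let $x'_i$ be the median of the entries of $H_kx$ at the neighbors of $i$. If $i$ is not blocked, then $|x_i-x_i'|\le N\theta$. Thus
$$\mathrm{wt}_{N\theta}(x-x')\le N^{-\xi}\,\mathrm{wt}_\theta(x).$$
We can compute $H_k(x-x')$ and repeat. After $J$ rounds no entry of the residual exceeds $N^J\theta$.

(b) Let $T_e=\{i:|x_i|>(2N)^e\theta\}$. If $T_J$ is empty there is nothing to prove. Otherwise $|T_e|\le N^\xi|T_{e+1}|$ for some $e<J$. At most $\Delta|T_{e+1}|/4$ edges leaving $T_e$ then share an endpoint. So at least $3\Delta|T_{e+1}|/4\ge|T_J|$ rows meet $T_e$ in a single index, which belongs to $T_{e+1}$. The corresponding entries of $H_kx$ have magnitude greater than $(2N-N)(2N)^e\theta\ge\theta$. $\square$

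We also need to compare many measurement vectors at once. Put $\lambda=\lceil\log_2(2N)\rceil$.

**Lemma 3** *Given $\theta\ge0$ and $n\le2N$ vectors in $\mathbb R^h$, one can compute all values of a pseudometric $d$ on them that satisfies*
$$\mathrm{wt}_{2N\theta}(y-y')\le d(y,y')\le\lambda\,\mathrm{wt}_\theta(y-y').$$
*The cost is one $n\times\lambda h$ by $\lambda h\times n$ product and $O(\lambda hn+n^2)$ further operations.*

*Proof.* In each coordinate, sort the $n$ values and cut the list wherever consecutive values differ by more than $\theta$. Give the pieces distinct $\lambda$-bit names. Values within $\theta$ of each other get the same name, and values with the same name are within $2N\theta$. Replace each vector by the concatenation of its names, and let $d$ be the Hamming distance between these strings. All the distances can be read from their Gram matrix. $\square$

## 3 Approximating Matrix Products

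The following theorem applies to arbitrary $A$ and $B$. Columns that are not reachable do not interfere with the recovery of those that are.

**Theorem 4** *Fix $\beta\in[0,1]$ and $\epsilon>0$. There are a constant $\kappa=\kappa(\epsilon)$ and a deterministic algorithm with the following property. Given $A,B\in\mathbb C^{N\times N}$, a positive integer $m=O(N^\beta)$ and $\tau\ge0$, it uses $O(N^{\omega(\beta)+\epsilon})$ operations and returns a matrix $U$ such that*
$$\|(AB)^j-U^j\|_\infty\le N^\kappa\tau$$
*for every $(m,\tau)$-reachable column $(AB)^j$.*

*Proof.* Stack the real and imaginary parts of the product and pad it with zero columns. This doubles $N$ and $m$. We may therefore assume that $A$ and $B$ are real and that both anchors are columns of $X=AB$. We identify columns with their indices. To *measure* a set $V$ of columns with a matrix $G$ means to multiply $GA$ by the columns of $B$ indexed by $V$.

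**Parameters.** Let $L$ be a large constant integer, and apply Theorem 2 with $\eta=1/L^2$. For $0\le\ell\le L$ put
$$g=\lceil N^{1/L}\rceil,\qquad P=\lceil N^{2\eta}\rceil,\qquad D=(L+1)N^\eta,$$
$$s_\ell=m(gP)^\ell,\qquad w_\ell=Ps_\ell,\qquad a_\ell=(2L+2)\ell .$$
For large $N$ we have $P\ge4\lambda^2D$. Every measurement matrix below is a $0/1$ matrix with at most $D$ ones per column.

Let $\theta_i=\Lambda^i\tau$, and abbreviate $\mathrm{wt}_{\theta_i}(x)$ to $[x]_i$. This quantity is non-increasing in $i$. For $p\le2N$ and any measurement matrix $G$ we have
$$[x_1+\dots+x_p]_{i+1}\le[x_1]_i+\dots+[x_p]_i,\qquad [Gx]_{i+1}\le D[x]_i.\tag{2}$$
Lemma 3 with threshold $\theta_i$ gives
$$[y-y']_{i+1}\le d(y,y')\le\lambda[y-y']_i.\tag{3}$$

**First pass: choosing landmarks.** We construct sets of columns $V_0\supseteq V_1\supseteq\dots\supseteq V_L$, all containing the anchors. The set $V_0$ consists of all columns. For the analysis, let $R_\ell\subseteq V_\ell$ consist of the ends of chains that lie in $V_\ell$ and whose steps $x$ satisfy $[x]_{a_\ell}\le s_\ell$. Then $R_0$ contains all the columns that we must recover.

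Given $V_\ell$, write $a=a_\ell$ and $r=\lambda Ds_\ell$. Measure $V_\ell$ with $H=H_{gs_{\ell+1}}$, and apply Lemma 3 to the results with threshold $\theta_{a+1}$. This gives a pseudometric $d$ on $V_\ell$. By (2) and (3), consecutive columns of the chains defining $R_\ell$ are at distance at most $r$.

Now apply ball growing, as in Awerbuch [4]. Choose a remaining column, and let $Q_i$ be the set of remaining columns within distance $ir$ of it. Take the first $i\ge0$ with $|Q_{i+1}|\le(1+1/g)|Q_i|$. We have $i<g\lambda$, because $(1+1/g)^{g\lambda}\ge2N$. Call $Q_i$ a *core* and $Q_{i+1}\setminus Q_i$ a *shell*. Remove both, and repeat until no column remains.

Each core has diameter at most $2g\lambda r$, and columns in different cores are at distance greater than $r$. Let $V_{\ell+1}$ consist of the shells and the anchors. Then $|V_{\ell+1}|\le2+|V_\ell|/g$, so
$$|V_\ell|\le4+N/g^\ell.\tag{4}$$

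We claim that
$$\text{for each } j\in R_\ell\text{ there is } t\in R_{\ell+1}\text{ with }[X^j-X^t]_{a_{\ell+1}}\le s_{\ell+1}.\tag{5}$$

Take a chain without repeated indices that witnesses $j\in R_\ell$, and cut it into segments at the members of $V_{\ell+1}$. The interior columns of a segment lie in cores. Since consecutive ones are within distance $r$, they lie in a single core. Any two columns of the segment, including its endpoints, are thus within distance $(2g\lambda+2)r\le s_{\ell+1}$. By (3), their difference $x$ satisfies
$$[Hx]_{a+2}\le s_{\ell+1}.\tag{6}$$

We show by induction on $e$ that $[x]_{a+2+2e}\le s_{\ell+1}$ whenever the two columns are at most $g^e$ steps apart in the segment. The case $e=0$ is immediate. A difference across at most $g^{e+1}$ steps is a sum of at most $g$ differences across at most $g^e$ steps. So (2) gives $[x]_{a+3+2e}\le gs_{\ell+1}$. Theorem 2(b) now applies, and with (6) it yields
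$$[x]_{a+4+2e}\le[Hx]_{a+3+2e}\le s_{\ell+1}.$$

Since $g^L\ge N$, the endpoints of every segment have a difference $x$ with $[x]_{a_{\ell+1}}\le s_{\ell+1}$. The members of $V_{\ell+1}$ on the chain therefore belong to $R_{\ell+1}$, and the last of them satisfies (5).

**Second pass: recovering the columns.** For $\ell=L,L-1,\dots,0$ we construct a set $W_\ell$ with $R_\ell\subseteq W_\ell\subseteq V_\ell$, explicit vectors $u_j$ for $j\in W_\ell$, and a measurement matrix $G_\ell$. Define constants by $b_L=a_L$ and $b_\ell=2b_{\ell+1}+7$. We maintain two properties.

(I) If $j\in R_\ell$, then $[u_j-X^j]_{b_\ell}=0$.

(II) If $j,j'\in W_\ell$ and $b_\ell\le i\le\lambda-b_\ell$, then
$$[G_\ell(u_j-u_{j'})]_i\le w_\ell\quad\Longrightarrow\quad[u_j-u_{j'}]_{i+b_\ell}\le w_\ell.$$

Property (II) says that $G_\ell$ does not confuse distant estimates. It is required of all the estimates, including incorrect ones.

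By (4), $V_L$ has at most five columns. Compute them directly, and take $W_L=V_L$ and $G_L=I$. Both properties hold.

Suppose that level $\ell+1$ is complete. Denote its data by $W$, $u_t$ and $G$, and write $s=s_{\ell+1}$, $w=w_{\ell+1}$ and $b=b_{\ell+1}$. The estimates at level $\ell$ will be called $v_j$. We proceed in three steps.

*Step 1: choose a parent.* Measure $V_\ell$ with $G$. Apply Lemma 3 with threshold $\theta_{b+2}$ to the vectors $GX^j$ for $j\in V_\ell$, together with the vectors $Gu_t$ for $t\in W$. For each $j\in V_\ell$, let $p(j)\in W$ minimize $d(GX^j,Gu_{p(j)})$.

Let $j\in R_\ell$, put $p=p(j)$, and take $t$ from (5). By (I) and (2), $[X^j-u_t]_{b+1}\le s$. Hence
$$d(GX^j,Gu_p)\le d(GX^j,Gu_t)\le\lambda Ds\le w/4.$$
The triangle inequality and (3) give $[G(u_t-u_p)]_{b+3}\le w/2$. Property (II) then gives $[u_t-u_p]_{2b+3}\le w$. Consequently
$$[X^j-u_p]_{2b+4}\le2w\qquad\text{and}\qquad[G(X^j-u_p)]_{b+3}\le w/4.\tag{7}$$

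*Step 2: decode the difference.* Measure $V_\ell$ with $H_{5w}$. For each $j\in V_\ell$, run the decoder of Theorem 2(a) on $H_{5w}(X^j-u_{p(j)})$, and add $u_{p(j)}$ to its output to obtain $v_j$. Let $W_\ell$ be the set of $j$ that pass the two tests
$$[v_j-u_{p(j)}]_{b_\ell}\le2w,\qquad[G(v_j-u_{p(j)})]_{b_\ell}\le w/4.\tag{8}$$

For $j\in R_\ell$, (7) and Theorem 2(a) give $[v_j-X^j]_{2b+5}=0$, and hence $[G(v_j-X^j)]_{2b+6}=0$. Combining these with (7) shows that $j$ passes both tests. Thus $R_\ell\subseteq W_\ell$, and (I) holds at level $\ell$.

*Step 3: discard most rows of $G$.* Put $\mu=w_\ell/3$. Divide the rows of $G$ into blocks of $\lfloor\mu/\lambda\rfloor\ge1$ rows, the last block possibly being smaller. For each block $f$ and each $0\le i\le\lambda$, apply Lemma 3 with threshold $\theta_i$ to the vectors $Gv_j$, $j\in W_\ell$, restricted to $f$. Call the resulting distances $d_{f,i}(j,j')$. They are at most $\mu$.

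Call a triple $(j,j',i)$ *far* if $\sum_fd_{f,i}(j,j')>w/2$. Let $h$ be the number of rows of $G$, and put $\pi=8\lambda w_\ell/w\le1$. We select blocks with at most $2\pi h$ rows in total such that
$$Y(j,j',i):=\sum_{f\text{ selected}}d_{f,i}(j,j')>\lambda w_\ell\quad\text{for every far triple.}\tag{9}$$

To do so, consider selecting each block independently with probability $\pi$. A far triple has $\mathbb EY\ge12\lambda\mu$. Since $1-e^{-z}\ge z/2$ on $[0,1]$,
$$\mathbb E\,e^{-Y/\mu}\le\prod_f\Big(1-\frac{\pi\, d_{f,i}(j,j')}{2\mu}\Big)\le e^{-6\lambda}.$$
There are at most $(\lambda+1)N^2$ triples. For large $N$, the quantity
$$\Psi=\frac{\text{number of selected rows}}{2\pi h}+\sum_{\text{far triples}}e^{3\lambda-Y/\mu}$$
therefore has expectation at most $3/4$.

We fix the blocks one at a time by the method of conditional expectations [19]. Each conditional expectation is an explicit sum of products, and evaluating it to $O(\log N)$ bits suffices. This deterministically produces a selection with $\Psi<1$, which has both required properties.

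Let $G_\ell$ consist of the selected rows of $G$ and all rows of $H_{5w}$. To verify (II), let $x=v_j-v_{j'}$ with $j,j'\in W_\ell$. Suppose that $[G_\ell x]_i\le w_\ell$, where $b_\ell\le i\le\lambda-b_\ell$. By (3) and (9), the triple $(j,j',i)$ is not far, so $[Gx]_{i+1}\le w/2$. The second test in (8) gives
$$[G(u_{p(j)}-u_{p(j')})]_{i+2}\le w.$$
By (II) at level $\ell+1$, we have $[u_{p(j)}-u_{p(j')}]_{i+b+2}\le w$. The first test in (8) then gives $[x]_{i+b+3}\le5w$. Finally, Theorem 2(b) yields
$$[x]_{i+b+4}\le[H_{5w}x]_{i+b+3}\le[G_\ell x]_i\le w_\ell.$$
As $b_\ell\ge b+4$, this proves (II).

At level $0$, output the estimates for $j\in W_0$ and zero for the other columns. By (I), each reachable column has entrywise error at most $\Lambda^{b_0}\tau$. Here $\Lambda^{b_0}$ is polynomial in $N$, with an exponent depending only on $L$.

**Running time.** The rows of $G_\ell$ are taken without repetition from the identity and from at most $L$ matrices $H_k$. So $G_\ell$ has at most $D$ ones per column, as promised, and $O(N^{1+\eta})$ rows. Its number of rows $h_\ell$ also satisfies $h_L\le w_L$ and
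$$\frac{h_\ell}{w_\ell}\le16\lambda\,\frac{h_{\ell+1}}{w_{\ell+1}}+5gPN^\eta.$$
Thus $h_\ell\le s_\ell N^{O(1/L)}$, with an absolute constant in the exponent.

It follows that every matrix used to measure $V_\ell$ has at most $\min(s_\ell,N)N^{O(1/L)}$ rows. By (4),
$$\min(s_\ell,N)\,|V_\ell|\le4N+mNP^\ell\le N^{1+\beta+O(1/L)}.$$
By (1), each measurement and each use of Lemma 3 therefore costs $N^{\omega(\beta)+O(1/L)}$. Step 3 has $N^{O(1/L)}$ blocks, so there are $N^{O(1/L)}$ such computations.

The remaining work consists of applying the sparse measurement matrices to $A$ and to the estimates, decoding, ball growing, and evaluating conditional expectations. It costs $N^{2+O(1/L)}$. Taking $L$ large enough in terms of $\epsilon$ completes the proof. $\square$

Exponential decay absorbs the factor $N^\kappa$, and this gives our main theorem. As in [14], let $U_m^{\rm opt}$ be a best Frobenius approximation to $AB$ with at most $m$ non-zero entries per column.

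**Theorem 5** *Fix $\beta\in[0,1]$ and $\epsilon,c>0$. Suppose that $A,B\in\mathbb C^{N\times N}$ and $C,\gamma,m$ are given, that $AB$ is $(C,\gamma)$-tree-compressible, and that $m$ and $1/\gamma$ are $O(N^\beta)$. Put $\delta=C2^{-\gamma m}N^{-c}$. In $O(N^{\omega(\beta)+\epsilon})$ operations one can deterministically compute a matrix $U$, and a matrix $U_m$ with at most $m$ non-zero entries per column, such that*
$$\|AB-U\|_{\rm F}\le\delta\qquad\text{and}\qquad\|AB-U_m\|_{\rm F}\le\|AB-U_m^{\rm opt}\|_{\rm F}+2\delta.$$
*By Theorem 1, the cost is $O(N^{2+\epsilon})$ for $\beta\le1/2$.*

*Proof.* Let $\kappa=\kappa(\epsilon/2)$ and $\tau=\delta N^{-\kappa-1}$, and put
$$m'=\min\Big(N,\ m+\Big\lceil\frac{(\kappa+c+1)\log_2N}{\gamma}\Big\rceil\Big)=O(N^\beta\log N).$$
Every $(C,\gamma)$-compressible vector $x$ has $\mathrm{wt}_\tau(x)\le m'$, so every column of $AB$ is $(m',\tau)$-reachable. Apply Theorem 4 with parameters $\min(1,\beta+\epsilon/2)$ and $\epsilon/2$. Increasing $\beta$ by $\epsilon/2$ increases $\omega(\beta)$ by at most $\epsilon/2$, so the cost is as stated. Each entry of $U$ has error at most $\delta/N$, which gives the first bound.

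Let $U_m$ retain the $m$ largest entries of each column of $U$. Then
$$\|U-U_m\|_{\rm F}\le\|U-U_m^{\rm opt}\|_{\rm F}\le\|AB-U_m^{\rm opt}\|_{\rm F}+\delta,$$
and the second bound follows. $\square$

The error in [14, Theorem 4] is written as $\|AB-U_m\|_{\rm F}^2\le\|AB-U_m^{\rm opt}\|_{\rm F}^2+\rho^2/N$, where $\rho^2$ is the sum over the columns of the squared magnitude of the $(m+1)$-st largest entry. Since $\|AB-U_m^{\rm opt}\|_{\rm F}\le\sqrt N\rho$, Theorem 5 gives this inequality once $\delta\le\rho/(8N^{3/2})$. A suitable $c$ achieves this whenever $\rho\ge C2^{-\gamma m}N^{-O(1)}$. Some lower bound on $\rho$ is also implicit in [14]. The error estimate (8) of that paper is in terms of the decay bound, and any product satisfies that bound after rescaling.

For exact computation we combine Theorem 4 with the nested recovery idea of Graia [10].

**Corollary 6** *Fix $\beta\in[0,1]$ and $\epsilon>0$, and let $A,B\in\mathbb C^{N\times N}$ and a positive integer $m=O(N^\beta)$ be given. Suppose that the columns of $AB$ which are not $(m,0)$-reachable have at most $mN$ non-zero entries in total. Then $AB$ can be computed exactly and deterministically in $O(N^{\omega(\beta)+\epsilon})$ operations.*

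*Proof.* Start with the matrix $U$ given by Theorem 4 for $\tau=0$. We run rounds $k=1,2,4,\dots$, ending with the first $k\ge N$. Before round $k$, every column of $AB$ that is reachable or has at most $k/2$ non-zero entries will be correct in $U$. This holds initially, since zero columns are reachable.

At most $n=\min(N,\lceil2mN/k\rceil)$ columns are then incorrect. Compute
$$H_k(AB-U)H_n^{\mathsf T}=(H_kA)(BH_n^{\mathsf T})-H_kUH_n^{\mathsf T}.$$
Every row of $H_k(AB-U)$ has at most $n$ non-zero entries. Theorem 2(a), applied to real and imaginary parts, recovers these rows and hence $H_kAB$.

Decode column $j$ of $H_kAB$ to obtain a candidate $z_j$. If $z_j\ne U^j$, compute one entry of $(AB)^j$ at which the two differ. Replace $U^j$ by $z_j$ if that entry agrees with $z_j$. No correct column is changed, and every column with at most $k$ non-zero entries becomes correct.

By (1), each round costs $N^{\omega(\beta)+O(\eta)}$, where $\eta$ is the parameter of Theorem 2. Take $\eta$ small enough. $\square$

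With randomness we can dispense with the decay hypothesis and bound only the total length of the tree. Let $\mathcal T_m$ be the set of $N\times N$ matrices whose columns have a spanning tree of total Hamming length at most $mN$. This set is a finite union of linear subspaces.

**Theorem 7** *Fix $\beta\in[0,1]$ and $\epsilon>0$. Given any $A,B\in\mathbb C^{N\times N}$ and a positive integer $m=O(N^\beta)$, a randomized algorithm using $O(N^{\omega(\beta)+\epsilon})$ operations returns $U$ such that, with probability at least $2/3$,*
$$\|AB-U\|_{\rm F}\le O(\log N)\cdot\min_{T\in\mathcal T_m}\|AB-T\|_{\rm F}.$$

*Proof.* As before, we may assume that $X=AB$ is real, changing $N$ and $m$ by constant factors. Let $\sigma_s(x)$ be the Euclidean norm of $x$ after its $s$ largest entries are removed. We use two random linear sketches from [8, Lemmas 6 and 7]. Each fails on a fixed $x$ with probability at most $N^{-4}$.

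- The first has $O(\log N)$ rows. In $O(\log N)$ time it yields a number $v$ with $\sigma_{512s}(x)^2/64\le v\le\sigma_s(x)^2$.
- The second has $O(s\log^2N)$ rows and $O(\log^2N)$ non-zero entries per column. In time linear in its number of rows it yields an $O(s)$-sparse $\hat x$ with $\|x-\hat x\|_\infty\le\sigma_s(x)/\sqrt{s+1}$. In particular $\|x-\hat x\|_2=O(\sigma_s(x))$.

The algorithm adapts the randomized merging of Meyerson, Munagala and Plotkin [16]. It maintains a partition of the columns into groups, initially singletons. Each group has a leader $j$, and $\nu_j$ denotes its size. While there are $n\ge16$ groups, put $s=\min(N,\lceil16mN/n\rceil)$ and perform the following round with fresh randomness.

(1) Measure the leaders with the first sketch. For each pair $j,j'$ of leaders, obtain the estimate $v_{jj'}$ for $X^j-X^{j'}$, and give the pair the cost $\min(\nu_j,\nu_{j'})v_{jj'}$.

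(2) Greedily choose $\lceil n/8\rceil$ disjoint pairs, cheapest first. Estimate the difference of each chosen pair with the second sketch, at sparsity $\min(N,512s)$.

(3) Merge the two groups of each chosen pair. The new leader is $j$ with probability $\nu_j/(\nu_j+\nu_{j'})$, and $j'$ otherwise.

Finally, compute the remaining leaders' columns directly, and obtain all other columns by adding the estimated differences in reverse order. There are $O(\log N)$ rounds and $sn=O(mN)$, so the bound (1) of Section 2 gives the running time.

Fix a minimizer $T$ and put $e_j=\|X^j-T^j\|_2$. By the rule for choosing leaders, $\Phi=\sum_{\text{leaders }j}\nu_je_j^2$ is a martingale. Its initial value is $\|X-T\|_{\rm F}^2$.

Order the columns of $T$ by a depth-first traversal of its tree. The Hamming distances between consecutive columns sum to at most $2mN$, and the same holds for the subsequence of current leaders. Form $\lfloor n/2\rfloor$ disjoint pairs of consecutive leaders. Fewer than $n/8$ of these have distance greater than $s$ in $T$. Call the others *good*; there are at least $2\lceil n/8\rceil-1$ of them.

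If the estimates of this round are valid, a good pair has $v_{jj'}\le(e_j+e_{j'})^2$, and so costs at most $2(\nu_je_j^2+\nu_{j'}e_{j'}^2)$. Each greedy choice blocks at most two good pairs. The $i$-th choice thus costs no more than the $(2i-1)$-st cheapest good pair, and the chosen pairs cost at most $2\Phi$ in total.

The group that loses its leader in a merge has expected size $2\nu_j\nu_{j'}/(\nu_j+\nu_{j'})\le2\min(\nu_j,\nu_{j'})$. Let $Y_t$ be the sum, over the pairs chosen in round $t$, of $v_{jj'}$ times the size of the losing group. Set $Y_t=0$ if one of the estimates $v_{jj'}$ in that round is invalid. Then $\mathbb EY_t\le4\|X-T\|_{\rm F}^2$.

We have $X-U=\sum_tZ_t$. Here $Z_t$ holds, in every column of a losing group of round $t$, the error in the corresponding estimated difference, and is zero elsewhere. With probability $1-o(1)$ no sketch fails, and then $\|Z_t\|_{\rm F}^2=O(Y_t)$. By Cauchy–Schwarz, $\|X-U\|_{\rm F}^2\le O(\log N)\sum_tY_t$. Markov's inequality completes the proof. $\square$

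## 4 Discussion

The compressed sensing approach of [14] thus extends, deterministically and with no loss in the exponent, to products that become sparse only after differencing along an unknown tree. The gain is in the class of products covered. We do not improve the bounds of [1,8,10] for sparse inputs. For approximation by sparse matrices alone, the error guarantee of [8] is sharper than that of Theorem 7.

Theorem 7 also covers products with low combinatorial complexity. Suppose that the columns of a $0/1$ matrix form a set system of fixed VC dimension $d\ge2$. By Haussler's packing theorem [12], at most $O((N/s)^d)$ columns can be pairwise more than $s$ apart. The graph joining columns at distance at most $s$ therefore has at most $\min(N,O((N/s)^d))$ components. Summing over $s$ bounds the length of a minimum spanning tree by $O(N^{2-1/d})$. A product of this kind can be computed exactly, with probability at least $2/3$, in $O(N^{\omega(1-1/d)+\epsilon})$ operations, whatever its factors are. For $d=2$ this is $O(N^{2+\epsilon})$ by Theorem 1.

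Two questions remain open. The constant $\kappa$ in Theorem 4 grows rapidly as $\epsilon$ decreases. This is harmless for exponential decay, but slowly decaying differences would need a much smaller amplification factor. Also, our deterministic algorithm needs every step of a chain to be short, because one long step can pass between cores without visiting a shell. We do not know whether products in $\mathcal T_m$ can be computed deterministically in the time of Theorem 7.
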